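\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\A}{\bo A}
\newcommand{\B}{\bo B}
\newcommand{\D}{\bo D}
\newcommand{\F}{\bo F}
\newcommand{\G}{\bo G}
\newcommand{\I}{\bo I}
\newcommand{\M}{\bo M}
\newcommand{\N}{\bo N}
\renewcommand{\P}{\bo P}
\newcommand{\R}{\bo R}
\renewcommand{\S}{\bo S}
\newcommand{\bS}{\bar{\bo S}}
\newcommand{\T}{\bo T}
\newcommand{\U}{\bo U}
\newcommand{\V}{\bo V}
\newcommand{\W}{\bo W}
\newcommand{\Y}{\bo Y}
\newcommand{\Z}{\bo Z}
\newcommand{\g}{\bo g}
\newcommand{\x}{\bo x}
\newcommand{\y}{\bo y}
\newcommand{\z}{\bo z}
\newcommand{\uu}{\bo u}
\newcommand{\vv}{\bo v}
\newcommand{\hop}{\mathrm{H}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
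\newcommand{\CN}{\mathbb{C}\mathcal{N}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}

\title{Removing the bulk effect of outliers from regularized estimators of scatter matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized $M$-estimators of scatter exist when the dimension $p$ exceeds the sample size $n$, but a fixed fraction of outliers can leave them with a bias that does not vanish. We show that in the bulk of the spectrum this bias can be removed in polynomial time. The data are i.i.d.\ from a centered complex elliptical distribution mixed with a fraction $\eps$ of an arbitrary distribution, and $p/n\to c\in(0,\infty)$. Either $\eps<1/2$, or $\eps<1$ and one observation is known to be clean. The scatter matrix is arbitrary, with no bound on its condition number. We rescale and screen the data so that all but $o(n)$ clean observations are kept, and the resulting diagonally loaded estimator has the same normalized trace statistics as one computed from equally many clean Gaussian observations. This holds at any prescribed regularization level $\beta\le1$ with $\beta c<1-\eps$, and includes the unregularized case when $c<1-\eps$. For scatter matrices with bounded condition number and a limiting spectrum, we deduce the exact asymptotic minimax Frobenius risk under contamination. It equals the risk of optimal nonlinear shrinkage on the clean subsample, and it is attained in polynomial time. The results are asymptotic and give no rate.
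\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{stimates} of a covariance matrix are often needed when the number $n$ of observations is no larger in order than their dimension $p$, when the distribution has heavy tails, and when part of the sample comes from some other source. Ollila and Tyler \cite{OT} introduced a class of regularized $M$-estimators of scatter with these three difficulties in mind. It contains a regularized form of Tyler's estimator \cite{Tyler}; see also \cite{CWH,PCQ,SBP}.

The first two difficulties are now well understood. When $p/n$ has a positive limit, Tyler's estimator behaves like a Gaussian sample covariance matrix (SCM) \cite{ZCS}, and for bounded scatter matrices its regularized forms behave like a diagonally loaded SCM \cite{CM,RKN}. Outliers are a different matter. Regularization can prevent breakdown \cite{TY}, but in the large-dimensional analyses of \cite{MCM,Auguin} the outliers keep a positive weight and bias the estimate. Matrix depth attains the minimax rate in operator norm \cite{CGR}, with no known efficient algorithm. The polynomial-time methods of \cite{DKK,Novikov} use at least of the order of $p^2$ observations. None of these results gives the smallest possible error when $n$ is proportional to $p$. In that regime the error is generally of constant order even without outliers, so it is the constant that matters. For clean data it is given by nonlinear shrinkage \cite{LP,LW}, which is combined with Tyler's weights in \cite{HNW}.

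In this paper we work in Huber's model \cite{Huber}, in which the outliers are i.i.d.\ from an arbitrary distribution, and we let $p/n\to c\in(0,\infty)$. We assume that the outliers are a minority, or else that one clean observation is known. We construct a polynomial-time procedure that keeps almost every clean observation. It cannot reject every outlier, but those it keeps act on the bulk of the spectrum just as additional clean observations would (Theorem~\ref{thm:main}). The guarantee is uniform over all scatter matrices and holds at any prescribed regularization level below the existence threshold of \cite{OT} for the clean subsample. When that subsample has more than $p$ points by a fixed factor, the eigenvalues of the estimator relative to the true scatter follow the Marchenko--Pastur law (Corollary~\ref{cor:esd}). For well-conditioned scatter matrices with a limiting spectrum, we obtain the exact minimax Frobenius risk (Theorem~\ref{thm:minimax}).

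The idea is as follows. Tyler's weights give all observations the same Mahalanobis length. Clean observations also agree in infinitely many other quadratic forms, and we show that agreement in all of them determines the limiting distribution. These forms involve powers of the unknown scatter matrix. The main step is to estimate them from $o(n)$ observations that are themselves contaminated.

Several tools are borrowed. Iterative removal of suspect points is the filtering method of \cite{DKK}, and the use of a little trusted data against a majority of outliers comes from \cite{CSV}. Kong and Valiant \cite{KV} estimate powers of a covariance matrix by products of independent factors. Chebyshev polynomials are used for bias reduction in \cite{WY}. Our last step is a robust form of the sample-splitting estimator studied by Lam \cite{Lam}.

Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:main} defines the estimator and states the main theorem. Section~\ref{sec:forms} estimates the quadratic forms. Section~\ref{sec:screen} gives the screening algorithm and proves the main theorem, and Section~\ref{sec:shrink} treats optimal shrinkage. Three proofs are placed in the Appendix.

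{\it Notations:} $\mathcal H(p)$ is the set of positive definite Hermitian $p\times p$ matrices, and $\le$ between Hermitian matrices is the Loewner order. We write $|\vv|$ for the Euclidean norm, $\|\A\|$ for the operator norm and $\|\A\|_F$ for the Frobenius norm. A {\sl contraction} is a matrix with $\|\A\|\le1$. For $p\times p$ matrices,
\[
\tau(\A)=\tfrac1p\tr(\A),\quad \ip{\A}{\B}=\tau(\A^\hop\B),\quad \|\A\|_2^2=\ip{\A}{\A}.
\]
The constant $C$ may change from line to line. ``W.h.p.'' means with probability tending to one.

\section{Preliminaries}\label{sec:prelim}

\subsection{Contaminated elliptical distributions}

A centered complex elliptical vector with scatter matrix $\Sig\in\mathcal H(p)$ has the form $r\Sig^{1/2}\g/|\g|$, where $\g\sim\CN(\bo0,\I)$ and $r>0$ is independent of $\g$. No moments of $r$ are assumed, and $\Sig$ is defined only up to scale.

\begin{condition}\label{c:model}
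The observations $\z_1,\dots,\z_n$ are i.i.d. With probability $\theta=1-\eps>0$ an observation is {\sl clean}, that is, elliptical with scatter matrix $\Sig$. Otherwise it is drawn from an arbitrary distribution $Q$. The number $\eps$ is fixed and $p/n\to c\in(0,\infty)$.
\end{condition}

\begin{condition}\label{c:id}
Either $\eps<1/2$, or one further independent observation $\z_0$, known to be clean, is available.
\end{condition}

Some such condition is necessary, because an equal mixture of two elliptical laws does not reveal which one is clean. The unobserved set of clean indices is denoted by $\cl$. All limits below are uniform over $\Sig$, $Q$ and the law of $r$, unless a restriction is stated. In particular, $Q$ may depend on $n$, $p$ and $\Sig$.

\subsection{Regularized Tyler's $M$-estimator}

For $k$ nonzero observations, $\alpha>0$ and $0<\beta<1$, this estimator is the solution of
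\begin{equation}\label{eq:tyl}
\M=\frac{p\beta}{k}\sum_{i=1}^k\frac{\z_i\z_i^\hop}{\z_i^\hop\M^{-1}\z_i}+\alpha\I .
\end{equation}
It exists and is unique if every proper nonzero subspace $\mathcal V$ contains fewer than $k\dim(\mathcal V)/(p\beta)$ of the observations \cite[Theorem~3]{OT}, \cite{SBP}. For data in general position this holds when $p\beta<k$. Multiplying \eqref{eq:tyl} by $\M^{-1}$ and taking the trace gives
\begin{equation}\label{eq:trace}
\tr(\I-\alpha\M^{-1})=p\beta .
\end{equation}
Thus $p\beta$ is the effective number of dimensions fitted to the data.

\subsection{Conventions}

{\sl Polynomial time} means $n^{O(1)}$ arithmetic operations. We count as single operations an eigendecomposition, the solution of a monotone scalar equation, and one solution of \eqref{eq:tyl} for $O(\ln^2n)$ observations. A {\sl fresh} observation is one that no earlier step has used.

Suppose that for each $\eta>0$ a procedure uses at most $\eta n$ observations and $C(\eta)n^{C}$ operations, and has error at most $\eta$ w.h.p. Letting $\eta$ decrease slowly enough with $n$ gives a polynomial-time procedure with $o(n)$ observations and error $o_P(1)$. We use this repeatedly.

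We also use three standard facts about an $l\times m$ standard complex Gaussian matrix $\G$ as $m\to\infty$; see \cite{BS,BLM,Versh}.
\begin{itemize}
\item[(G1)] For fixed $\A\ge\bo0$, w.h.p.\ $\|\A^{1/2}\G\|^2\le C(\tr\A+m\|\A\|)$.
\item[(G2)] A real $L$-Lipschitz function of $\G$ differs from its median by more than $u$ with probability at most $2e^{-u^2/L^2}$.
\item[(G3)] If $l\le(1-\delta)m$, there is $\eta=\eta(\delta)>0$ such that w.h.p.\ the smallest singular value is at least $\eta\sqrt m$ after deletion of any $\eta m$ columns.
\end{itemize}
The last follows from the limit of the smallest singular value, (G2) and a union bound.

\section{Screened regularized estimators of scatter matrix}\label{sec:main}

We first remove the radial variables. From the first $k=\lceil\ln^2n\rceil$ observations take a maximal linearly independent subset. Let $\M$ solve \eqref{eq:tyl} for this subset with $\alpha=1$ and $p\beta=d=\lfloor\theta k/8\rfloor$. The following lemma is proved in the Appendix.

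\begin{lemma}\label{lem:pilot}
Under Condition~\ref{c:model}, w.h.p.\ $\M$ exists and $\N=\Sig^{1/2}\M^{-1}\Sig^{1/2}$ satisfies $\|\N\|\le C\,\tr(\N)/k$.
\end{lemma}

From now on we condition on such an $\M$ and fix the scale of $\Sig$ by $\tr(\Sig\M^{-1})=p$. For the remaining observations put
\[
\x_j=\sqrt p\,\z_j/(\z_j^\hop\M^{-1}\z_j)^{1/2},
\]
with $\x_j=\bo0$ if $\z_j=\bo0$. These vectors are i.i.d. A clean one has the form
\begin{equation}\label{eq:clean}
\x_j=s_j\Sig^{1/2}\g_j,\qquad |s_j-1|\le\eta_n=(\ln n)^{-1/4}.
\end{equation}
Indeed $s_j^{-2}=\g_j^\hop\N\g_j/\tr(\N)$, so by Bernstein's inequality the bound in \eqref{eq:clean} fails with probability $o(1/n)$. Setting $s_j=1$ on that event changes the law of the whole sample by $o(1)$ in total variation. We may therefore assume that the bound always holds.

For a set $J$ of indices and a level $0<\beta\le1$, consider the diagonally loaded estimator
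\[
\S_J+\lambda_J\I,\qquad \S_J=\frac1n\sum_{j\in J}\x_j\x_j^\hop .
\]
The loading is determined by $\beta$ as in \eqref{eq:trace}, namely by
\begin{equation}\label{eq:lam}
\tau\{\S_J(\S_J+\lambda_J\I)^{-1}\}=\beta,
\end{equation}
with $\lambda_J=0$ when $\beta=1$. The problem is to choose $J$.

The eigenvalues of $\Sig$ may be spread over any range, so we describe a matrix $\S\ge\bo0$ at the scale $\lambda$ through
\begin{equation}\label{eq:BZ}
\begin{gathered}
\bS=(\Sig+\lambda\I)^{-1/2}\S(\Sig+\lambda\I)^{-1/2},\\
\B=\Sig(\Sig+\lambda\I)^{-1},\qquad \Z(\S)=(\I+\bS)^{-1}.
\end{gathered}
\end{equation}
Both $\B$ and $\Z(\S)$ are contractions. Traces of their products describe the eigenvalues of $\S$ and the position of its eigenvectors relative to those of $\Sig$.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c:model} and~\ref{c:id}, and fix $0<\beta\le1$ with $\beta c<1-\eps$. There is a polynomial-time procedure, depending only on $\beta$, $c$ and $\eps$, that selects a set $J$ with the following properties, uniformly over all $\Sig\in\mathcal H(p)$ and all $Q$.
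\begin{itemize}
\item[a)] $|\cl\setminus J|=o_P(n)$. In particular, $|J|\ge(1-\eps)n-o_P(n)$.
\item[b)] Let $\S^\circ=n^{-1}\Sig^{1/2}\G\G^\hop\Sig^{1/2}$, where $\G$ consists of $|J|$ new independent $\CN(\bo0,\I)$ columns, and let $\lambda=\lambda_J$. For every polynomial $P$ in two noncommuting variables,
\[
\tau\{P(\B,\Z(\S_J))\}-\tau\{P(\B,\Z(\S^\circ))\}=o_P(1).
\]
\end{itemize}
\end{theorem}

The inequality $\beta c<1-\eps$ is the limiting form of the existence condition $p\beta<k$ for the clean subsample. Its role is to make the estimator a good whitening matrix for the clean observations, whatever outliers $J$ contains.

\begin{lemma}\label{lem:white}
Let $\beta$ be as in Theorem~\ref{thm:main}. There are $\eta_0,C_0>0$ such that w.h.p., for every $J$ with $|J\cap\cl|\ge(\theta-\eta_0)n$, the loading $\lambda_J$ exists and $\Sig\le C_0(\S_J+\lambda_J\I)$.
\end{lemma}

\begin{proof}
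Let $\W=\Sig^{-1/2}\S_{J\cap\cl}\Sig^{-1/2}$. By (G1), $\|\W\|\le C$. If $\beta=1$, then $c<\theta$ and (G3) gives $\W\ge\I/C$.

If $\beta<1$, choose $\beta<\beta'<\min(1,\theta/c)$ and put $l=\lfloor\beta'p\rfloor$. Work in an eigenbasis of $\Sig$, with eigenvalues $t_1\ge\dots\ge t_p$. By (G3), the leading $l\times l$ block of $\W$ is at least $\I/C$. Hence $\S_J$ has $l$ eigenvalues that are at least $t_l/C$. So \eqref{eq:lam} has a solution, and $\beta\ge(l/p)\,t_l/(t_l+C\lambda_J)$. This gives
\begin{equation}\label{eq:lamlow}
\lambda_J\ge t_l/C .
\end{equation}
Split a vector as $\vv=(\vv_1,\vv_2)$ after $l$ coordinates, and suppose $\vv^\hop(\W+\lambda_J\Sig^{-1})\vv\le1$. Then $|\vv_2|\le C$ by \eqref{eq:lamlow}. Since $1\ge|\W^{1/2}\vv|\ge|\vv_1|/C-C|\vv_2|$, also $|\vv_1|\le C$. Thus $\W+\lambda_J\Sig^{-1}\ge\I/C_0$.
\end{proof}

The next result restates Theorem~\ref{thm:main} for the usual affine invariant description of the error.

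\begin{corollary}\label{cor:esd}
In the setting of Theorem~\ref{thm:main}, for every continuous $f$ on $[0,\infty]$,
\[
\tau f\{\Sig^{-1}(\S_J+\lambda\I)\}-\tau f\{\Sig^{-1}(\S^\circ+\lambda\I)\}=o_P(1),
\]
and $\tau\{\S^\circ(\S^\circ+\lambda\I)^{-1}\}=\beta+o_P(1)$. If $c<1-\eps$ and $\beta=1$, the eigenvalue distribution of $(n/|J|)\Sig^{-1}\S_J$ is within L\'evy distance $o_P(1)$ of the Marchenko--Pastur law with ratio $p/|J|\le c/(1-\eps)+o_P(1)$.
\end{corollary}

\begin{proof}
If the $\mu_i$ are the eigenvalues of $\Sig^{-1}(\S+\lambda\I)$, those of $\B\Z(\S)$ are $1/(1+\mu_i)$. Polynomial approximation gives the first claim, and the last follows from it.

For $0<u\le1$ and $\Z=\Z(\S)$,
\[
\tau\{\S(\S+\lambda\I+u\Sig)^{-1}\}=\sum_{i\ge0}(1-u)^i\tau\{(\I-\Z)(\B\Z)^i\}.
\]
So the left side agrees up to $o_P(1)$ for $\S_J$ and $\S^\circ$. It is within $Cu$ of its value at $u=0$ whenever $\Sig\le C(\S+\lambda\I)$. This bound holds for $\S_J$ by Lemma~\ref{lem:white}, and for $\S^\circ$ by the same proof, using \eqref{eq:lamlow} if $\beta<1$. Now let $u\to0$.
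\end{proof}

These statements concern normalized traces. They leave $o(p)$ exceptional eigenvalues uncontrolled, and they say nothing about any single direction.

\section{Estimation of bilinear forms under contamination}\label{sec:forms}

In this section $\y_1,\y_2,\dots$ are i.i.d.\ vectors in $\mathbb C^p$. With probability $\theta$ a vector is clean, which here means
\[
\y=s\ze,\quad \ze\sim\CN(\bo0,\Gam),\quad |s-1|\le\eta_n,\quad \|\Gam\|\le1/2,
\]
where $s$ may depend on $\ze$. Otherwise its law is arbitrary. Condition~\ref{c:id} is in force, with $\y_0$ the trusted vector if there is one. The inputs of each lemma are deterministic, and the limits are uniform over them and over $\Gam$. In the applications we condition on all earlier steps.

For every matrix $\A$,
\begin{equation}\label{eq:var}
\E|\ip{\A}{\ze\ze^\hop-\Gam}|^2\le\|\A\|_2^2/p .
\end{equation}
Consequently a clean vector satisfies
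\begin{equation}\label{eq:var2}
\E|\ip{\A}{\y\y^\hop-\Gam}|^2=o(1)\|\A\|_2^2 .
\end{equation}
Norms and adjoints of linear maps on $\mathbb C^{p\times p}$ refer to $\ip{\cdot}{\cdot}$.

\begin{lemma}\label{lem:low}
Let $\mL$ be a known linear map on $\mathbb C^{p\times p}$ of rank at most $p$ and norm at most a constant $L$. From $o(n)$ observations one can compute a matrix $\bo C$, the image under $\mL$ of a Hermitian matrix, with $\|\bo C\|_2\le L$ and $\|\bo C-\mL\Gam\|_2=o_P(1)$.
\end{lemma}

\begin{proof}
Form $N=\lceil\ln n\rceil$ groups of $r=\lceil(\ln\ln n)^{1/2}\rceil$ observations. Let $\bo C_i$ be the average of $\mL(\y\y^\hop)$ over group $i$. Since $N\theta^r\to\infty$, w.h.p.\ some group is entirely clean.

Summing \eqref{eq:var} over the singular vectors of $\mL$ gives $\E\|\mL(\ze\ze^\hop-\Gam)\|_2^2\le L^2$. The first clean group therefore has $\|\bo C_i-\mL\Gam\|_2=O_P(r^{-1/2}+\eta_n)$. Discard the candidates with $\|\bo C_i\|_2>L$, and return $\bo0$ if none remains. We have
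\[
\|\bo C_i-\mL\Gam\|_2^2=\|\bo C_i\|_2^2-2\,\mathrm{Re}\ip{\mL^*\bo C_i}{\Gam}+\|\mL\Gam\|_2^2 .
\]
So it suffices to estimate the middle terms with maximal error $o_P(1)$, and to select the candidate with the smallest estimated distance.

If $\eps<1/2$, use the median of $\mathrm{Re}\ip{\mL^*\bo C_i}{\y\y^\hop}$ over $N$ fresh observations. By \eqref{eq:var2}, each term is accurate to $o(1)$ with probability at least $\theta-o(1)>1/2$. Hoeffding's inequality bounds the probability that some median fails by $Ne^{-N/C}$.

Otherwise use $\mathrm{Re}\ip{\mL^*\bo C_i}{\y_0\y_0^\hop}$. By \eqref{eq:var}, a fixed test of this kind is accurate to $p^{-1/4}+C\eta_n$ except with probability $O(p^{-1/2})$. The trusted observation is reused in every call of this lemma, but it affects the procedure only through the selected indices. By letting all tolerances decrease slowly, we arrange that there are at most $\ln\ln n$ calls. Given the other data, only $N^{1+\ln\ln n}=p^{o(1)}$ tests can then ever arise. A union bound covers all those for which the hypotheses of the lemma hold.
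\end{proof}

Lemma~\ref{lem:low} applies to known test matrices. To reach $\vv^\hop\Gam^2\uu$ or higher powers, we need a substitute for $\Gam\uu$ that is also accurate against unknown vectors such as $\Gam\vv$. This is the central step.

\begin{lemma}\label{lem:mult}
For each $\eta>0$ there is a constant $L$ with the following property. Given a contraction $\U$ with at most $n+p$ columns $\uu_j$, one can compute from at most $\eta n$ observations a Hermitian matrix $\hat\Gam$ with $\|\hat\Gam\|\le L$ such that, for each deterministic contraction $\V$ of the same size, w.h.p.
\[
\frac1n\sum_j|\vv_j^\hop(\hat\Gam-\Gam)\uu_j|\le\eta .
\]
The procedure is not given $\V$.
\end{lemma}

\begin{proof}
We build a random operator whose mean $\bar\Pi$ is bounded above and is not too small in the direction of $\Gam$. A polynomial in $\bar\Pi$ then nearly fixes $\Gam$, and this polynomial can be estimated without bias.

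{\it Step 1: preprocessing.} Put $K=\ln^3p$ and replace every $\y$ with $|\y|^2>p$ by $\bo0$. Let $\boldsymbol\Psi=\E[\y\y^\hop]$. Let $\P$ project onto the orthogonal complement of $r_0=\lceil p/\ln p\rceil$ observations.

The matrices
\[
(\boldsymbol\Psi+K\I)^{-1/2}(\y\y^\hop+K\I)(\boldsymbol\Psi+K\I)^{-1/2}
\]
are positive, with mean $\I$ and norm at most $1+p/K$. By the matrix Chernoff bound \cite{Tropp}, their average over the $r_0$ observations is at least $\I/2$, except with probability $p\exp\{-r_0/(8+8p/K)\}\to0$. Undoing the normalization and multiplying by $\P$ on both sides gives $\P\boldsymbol\Psi\P\le K\I$. Condition on such a $\P$.

For the later observations put $\tilde\y=\chi\P\y$, where $\chi$ is the indicator that the original vector satisfies $|\y|^2\le p$ and $\max_j|\uu_j^\hop\P\y|\le K$. Then
\begin{equation}\label{eq:pre}
|\tilde\y|^2\le p,\qquad \E[\tilde\y\tilde\y^\hop]\le K\I,\qquad |\uu_j^\hop\tilde\y|\le K .
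\end{equation}
By Gaussian tail bounds, a clean vector has $\chi=1$ w.h.p.

{\it Step 2: the operator.} For a block of $k\le p$ observations, let
\[
\Y_i=\tilde\y_i\tilde\y_i^\hop,\quad a_{il}=\frac{|\tilde\y_i^\hop\tilde\y_l|^2}{p^2},\quad \omega_i=\Big(1+\sum_{l\ne i}a_{il}\Big)^{-1},
\]
and define
\[
\Pi\A=\frac1p\sum_{i=1}^k\omega_i\ip{\Y_i}{\A}\Y_i .
\]
This map is positive semidefinite, has rank at most $k$, and preserves Hermitian matrices and their order. Its nonzero eigenvalues are those of the nonnegative matrix $(\omega_ia_{il})$, whose row sums are at most one. Hence $\Pi$ and $\bar\Pi=\E\Pi$ have spectrum in $[0,1]$. By \eqref{eq:pre}, $\bar\Pi\I\le K\I$, so
\begin{equation}\label{eq:opop}
\|\bar\Pi\A\|\le K\|\A\|\quad\text{for Hermitian }\A .
\end{equation}

Let $\E_0$ denote expectation given that $\y_1$ is clean. Then
\[
\ip{\A}{\bar\Pi\A}\ge\frac{\theta k}{p}\,\E_0\big[\omega_1\chi_1|\ip{\y_1\y_1^\hop}{\P\A\P}|^2\big].
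\]
Since $\E_0[\y_1\y_1^\hop]\le\I$, we have $\E_0\sum_{l\ne1}a_{1l}\le k/p\le1$. Jensen's inequality gives $\E_0\omega_1\ge1/2$, so $\E_0[\omega_1\chi_1]\ge1/4$ for large $n$. Also $\|\P\Gam\P-\Gam\|_2\to0$, because the difference is bounded and has rank at most $2r_0$. By \eqref{eq:var2} and Minkowski's inequality,
\begin{equation}\label{eq:range}
|\ip{\Gam}{\A}|\le2\Big(\frac{p}{\theta k}\Big)^{1/2}\ip{\A}{\bar\Pi\A}^{1/2}+o(1)\|\A\|_2 .
\end{equation}

{\it Step 3: the bias.} For a fixed integer $m$, define a polynomial $q$ of degree $m$ by
\[
q(\sin^2\phi)=\frac{\sin\{(2m+1)\phi\}}{(2m+1)\sin\phi}.
\]
Then $q(0)=1$, and on $[0,1]$ we have $|q|\le1$ and $xq(x)^2\le(2m+1)^{-2}$. Take $k=\lfloor pm^{-3/2}\rfloor$. Applying \eqref{eq:range} to $q(\bar\Pi)\A$ and maximizing over $\|\A\|_2=1$ yields
\begin{equation}\label{eq:bias}
\|q(\bar\Pi)\Gam\|_2\le Cm^{-1/4}+o(1),
\end{equation}
with $C$ independent of $m$.

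Write $1-q(x)=\sum_{l=1}^mb_lx^l$. Compute independent copies $\Pi_1,\dots,\Pi_m$ from $mk\le pm^{-1/2}$ observations, and set
\[
\mL=\sum_{l=1}^mb_l\,\Pi_l\cdots\Pi_1 .
\]
Then $\E[\mL\Gam]=\Gam-q(\bar\Pi)\Gam$. For large $m$, both the bias and the fraction of the sample used are small.

{\it Step 4: the fluctuations.} We claim that for any function $h$, with $h_i=h(\tilde\y_i)$, the statistic $X=p^{-1}\sum_i\omega_ih_i$ satisfies
\begin{equation}\label{eq:ES}
\mathrm{Var}(X)\le4K\,\E|h_1|^2/p .
\end{equation}
Let $X'$ and $\omega_i'$ be computed without observation $l$. Since $0\le\omega_i'-\omega_i\le a_{il}\omega_i'$,
\[
p|X-X'|\le|h_l|+\frac{\tilde\y_l^\hop\bo H\tilde\y_l}{p},\qquad \bo H=\frac1p\sum_{i\ne l}\omega_i'|h_i|\Y_i .
\]
The eigenvalue bound of Step~2 gives $\|\bo H\|_F^2\le\sum_{i\ne l}|h_i|^2$. By \eqref{eq:pre}, the mean square of $\tilde\y_l^\hop\bo H\tilde\y_l/p$ given $\bo H$ is at most $K\|\bo H\|_F^2/p$. Thus $\E|X-X'|^2\le2(1+K)\E|h_1|^2/p^2$. The Efron--Stein inequality \cite{BLM} bounds $\mathrm{Var}(X)$ by the sum of these $k$ terms, which proves \eqref{eq:ES}.

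Fix $j$ and put $\F=p\,\vv_j\uu_j^\hop$, so that $\ip{\F}{\A}=\vv_j^\hop\A\uu_j$. Telescoping gives
\[
\ip{\F}{(\Pi_l\cdots\Pi_1-\bar\Pi^l)\Gam}=\sum_{i=1}^l\ip{\F_i}{(\Pi_i-\bar\Pi)\bar\Pi^{i-1}\Gam},
\]
where $\F_l=\F$ and $\F_i=\Pi_{i+1}\cdots\Pi_l\F$ is independent of $\Pi_i$. Given $\F_i$, the $i$th term is a centered statistic of the form $X$, with
\[
h=\ip{\F_i}{\Y}\ip{\Y}{\bar\Pi^{i-1}\Gam},\qquad \Y=\tilde\y\tilde\y^\hop .
\]
The second factor is at most $K^m$ in modulus, by \eqref{eq:opop}. For the first factor, \eqref{eq:pre} gives $\E|\ip{\F}{\Y}|^2\le K^3$. For $i<l$ it gives
\[
\E|\ip{\F_i}{\Y}|^2\le K\,\E\|\F_i\|_2^2\le K\,\E\ip{\F}{\Pi_l\F}\le K^4 .
\]
Each term therefore has mean square at most $4K^{2m+5}/p\to0$. Hence
\begin{equation}\label{eq:fluct}
\frac1n\sum_j|\vv_j^\hop(\mL\Gam-\E[\mL\Gam])\uu_j|=o_P(1).
\end{equation}

{\it Step 5: computation.} The map $\mL$ has rank at most $k$ and norm at most $L_0=\sum_l|b_l|$. Lemma~\ref{lem:low} gives a Hermitian $\bo C$ with $\|\bo C\|_2\le L_0$ and $\|\bo C-\mL\Gam\|_2=o_P(1)$. Obtain $\hat\Gam$ by clipping the eigenvalues of $\bo C$ to $[-L,L]$. This changes $\bo C$ by at most $pL_0^2/L$ in trace norm.

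For any $\A$, the sum $\sum_j|\vv_j^\hop\A\uu_j|$ is at most the trace norm of $\A$, which is at most $p\|\A\|_2$. By \eqref{eq:bias} and \eqref{eq:fluct}, the error in the lemma is thus at most $C(m^{-1/4}+L_0^2/L)+o_P(1)$. Choose $m$ large, and then $L$ large.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\D$, $\U$ and $\V$ be known contractions, where $\D$ is $p\times p$ and $\U,\V$ have at most $n+p$ columns. For a fixed noncommutative polynomial $P$, one can compute from $o(n)$ observations numbers $\hat e_j$ with
\[
\frac1n\sum_j|\hat e_j-\vv_j^\hop P(\Gam,\D)\uu_j|=o_P(1).
\]
\end{lemma}

\begin{proof}
It suffices to treat a product $\D_0\Gam\D_1\cdots\Gam\D_\ell$ with known contractions $\D_i$. Put $\U_\ell=\D_\ell\U$ and $\U_{i-1}=\D_{i-1}\hat\Gam_i\U_i$ for $i=\ell,\dots,1$. Here $\hat\Gam_i$ comes from Lemma~\ref{lem:mult}, applied with fresh observations to $\U_i/\Lambda_i$ and tolerance $\eta/(\ell\Lambda_i)$. The constant $\Lambda_i\ge1$ is the bound on $\|\U_i\|$ supplied by the previous steps.

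Take the $\hat e_j$ to be the diagonal entries of $\V^\hop\U_0$. The errors form the diagonal of
\[
\sum_{i=1}^\ell\V^\hop\D_0\Gam\cdots\Gam\D_{i-1}(\hat\Gam_i-\Gam)\U_i .
\]
The factor to the left of $\hat\Gam_i-\Gam$ is a deterministic contraction. So the error is at most $\eta$ w.h.p., and at most $\eta n$ observations are used. Let $\eta\to0$ slowly.
\end{proof}

\section{The screening algorithm}\label{sec:screen}

\subsection{Identities satisfied by the clean observations}

For a set $J$ and a loading $\lambda\ge0$, use the notation \eqref{eq:BZ} and write $\Z=\Z(\S_J)$. For a constant $K_1$, to be chosen later, let
\[
\T=\bS_{J\cap\cl}+\min(\bS_{J\setminus\cl},K_1),
\]
where the minimum acts on eigenvalues. A {\sl word} is a finite product of the letters $\B$, $\T$ and $\Z$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:loop}
For each word $w$, uniformly over all $J$, all $I\subset J\cap\cl$ and all $\lambda\ge0$,
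\begin{align*}
\tau(\bS_Iw)={}&\frac{|I|}{n}\tau(\B w)+\frac pn\sum_{w=w_1\T w_2}\tau(\bS_Iw_1)\,\tau(\B w_2)\\
&-\frac pn\sum_{w=w_1\Z w_2}\tau(\bS_Iw_1\Z)\,\tau(\B\Z w_2)+o_P(1).
\end{align*}
The sums run over the occurrences of $\T$ and of $\Z$ in $w$.
\end{lemma}

A {\sl test word} of length $\ell\ge0$ is a product $w=\Z\A_1\Z\cdots\A_\ell\Z$ with each $\A_i\in\{\I,\B\}$. With $\bar\x_j=(\Sig+\lambda\I)^{-1/2}\x_j$, define
\[
\sigma_j(w)=\bar\x_j^\hop w\bar\x_j/n,\qquad b(w)=\tr(\B w)/n .
\]
For $j\in J$ we have $|\sigma_j(w)|\le\bar\x_j^\hop\Z\bar\x_j/n\le1$. Define the {\sl predicted score} $\pi(w)$ recursively by
\begin{equation}\label{eq:pred}
\pi(w)+\sum_{w=w_1\Z w_2}\pi(w_1\Z)\,b(\Z w_2)=b(w).
\end{equation}
The total coefficient of $\pi(w)$ is $1+b(\Z)\ge1$. So $\pi(w)$ is a bounded Lipschitz function of finitely many values of $b$.

Note that $\sum_{j\in I}\sigma_j(w)=p\,\tau(\bS_Iw)$. Comparing Lemma~\ref{lem:loop} with \eqref{eq:pred} and using induction on the length, we get $\sum_{j\in I}\{\sigma_j(w)-\pi(w)\}=o_P(n)$ uniformly. Choosing $I$ according to the signs of the real and imaginary parts gives
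\begin{equation}\label{eq:typical}
\sup_{J,\lambda}\ \frac1n\sum_{j\in J\cap\cl}|\sigma_j(w)-\pi(w)|=o_P(1).
\end{equation}

The scores and their predictions involve $\Sig$, but they can be estimated whenever Lemma~\ref{lem:white} applies. Let $\lambda=\lambda_J$, $\R=(\S_J+\lambda\I)^{-1}$ and
\[
\Gam=\R^{1/2}\Sig\R^{1/2},\quad \D=\lambda\R,\quad \uu_j=\R^{1/2}\x_j/\sqrt n .
\]
Then $\D$ and $\U=(\uu_j)_{j\in J}$ are known contractions, and $\|\Gam\|\le C_0$. Since
\[
(\S_J+\Sig+\lambda\I)^{-1}=\R^{1/2}(\I+\Gam)^{-1}\R^{1/2},
\]
we have $\sigma_j(w)=\uu_j^\hop\F_w\uu_j$ and $b(w)=\tr(\Gam\F_w)/n$. Here $\F_w$ is obtained from $w$ by replacing each $\Z$ by $(\I+\Gam)^{-1}$, each $\A_i=\B$ by $\Gam$, and each $\A_i=\I$ by $\Gam+\D$.

Fresh vectors $\y=(2C_0)^{-1/2}\R^{1/2}\x$ satisfy the assumptions of Section~\ref{sec:forms}, with $\Gam/(2C_0)$ in place of $\Gam$. Approximate $1/(1+x)$ on $[0,C_0]$ by polynomials. Apply Lemma~\ref{lem:poly} with $\V=\U$ for the scores, and with both matrices equal to $\I$ for the traces. Thus $o(n)$ fresh observations determine the $\sigma_j(w)$ with average error $o_P(1)$, and $\pi(w)$ with error $o_P(1)$.

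{\bf Algorithm.} Fix $0<\eta<\eta_0/2$. Reserve $\lfloor\eta n\rfloor$ of the $\x_j$ as a supply of fresh observations, and let $J$ consist of the rest. Define
\[
d_j=\sum_w|\sigma_j(w)-\pi(w)|,
\]
where $\lambda=\lambda_J$ and $w$ runs over the test words of length at most $1/\eta$. Let $C_\eta$ be a constant upper bound for $d_j$. Repeat the following steps.
\begin{enumerate}
\item Compute estimates $\hat d_j\in[0,C_\eta]$ of $d_j$, $j\in J$, from $o(n)$ fresh observations.
\item If $\sum_{j\in J}\hat d_j\le2\eta n$, stop and return $J$.
\item Otherwise delete from $J$ every $j$ with $\hat d_j>\eta$.
\end{enumerate}
Finitely many levels $\beta$ can be handled at once by adding their defects $d_j$.

\subsection{Proof of Theorem~\ref{thm:main}}

Each deletion removes at least $\eta n/C_\eta$ indices, so the number of rounds is bounded. By \eqref{eq:typical}, the number of clean indices deleted in a round is at most $\eta^{-1}\sum_{j\in J\cap\cl}\hat d_j=o_P(n)$. By induction, Lemma~\ref{lem:white} applies in every round w.h.p. At the end $\sum_{j\in J}d_j\le3\eta n$ w.h.p.

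Now let $\eta\to0$ slowly. We obtain a), and for every test word
\begin{equation}\label{eq:equal}
\frac1n\sum_{j\in J}|\sigma_j(w)-\pi(w)|=o_P(1).
\end{equation}
It remains to deduce b) from \eqref{eq:equal}. Put $I=J\cap\cl$, $\rho=|J|/|I|$ and
\[
\Del=(\bS_J-\rho\bS_I)\Z=\I-\Z-\rho\bS_I\Z .
\]
W.h.p.\ $\rho\|\bS_I\|\le C_1$ for a constant $C_1$, so $\Del$ is bounded. Summing the scores over $J$ and over $I$ and using \eqref{eq:equal} gives
\begin{equation}\label{eq:orth}
\tau(\Del w)=o_P(1)
\end{equation}
for every word $w$ in $\B$ and $\Z$, possibly empty, in which each $\B$ is immediately followed by $\Z$.

{\it Few eigenvalues of $\bS_J$ are large.} By polynomial approximation, \eqref{eq:orth} holds with $f(\Z)$ in place of $w$ for every continuous $f$. Set $K_1=4(1+C_1)$. Take $f\ge0$ equal to one on $[0,1/K_1]$ and zero beyond $2/K_1$. Then
\[
\tau\{\Del f(\Z)\}\ge\Big(1-\frac{2+2C_1}{K_1}\Big)\tau f(\Z)=\tfrac12\tau f(\Z).
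\]
So $\Z$ has $o_P(p)$ eigenvalues below $1/K_1$. Therefore $\bS_J$, and also the smaller matrix $\bS_{J\setminus\cl}$, has $o_P(p)$ eigenvalues above $K_1$. It follows that $\bS_J-\T$ has rank $o_P(p)$, and
\begin{equation}\label{eq:ZT}
\|\Z-(\I+\T)^{-1}\|_2=o_P(1).
\end{equation}

{\it Extension to all words.} Let $u(x)=\min(K_1x,1)$, so that $\|u(\Z)-\I\|_2=o_P(1)$. In any word $w$ in $\B$ and $\Z$, replacing each $\B$ by $\B u(\Z)$ changes $\tau(\Del w)$ by $o_P(1)$. The function $u$ is a uniform limit on $[0,1]$ of polynomials without constant term. Hence \eqref{eq:orth} holds for all words in $\B$ and $\Z$.

Now let $w$ be a word in $\B$ and $\T$. Since $\T$ is bounded, $(\I+\T)w$ is a uniform limit of polynomials in $\B$ and $(\I+\T)^{-1}$. By \eqref{eq:ZT}, $\Del$ is within $o_P(1)$ of $(\T-\rho\bS_I)(\I+\T)^{-1}$ in $\|\cdot\|_2$. Therefore
\[
\tau(\T w)=\rho\,\tau(\bS_Iw)+o_P(1).
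\]

{\it Identification of the moments.} Multiply the identity of Lemma~\ref{lem:loop} by $\rho$ and insert the last relation. This gives
\begin{equation}\label{eq:rec}
\begin{split}
\tau(\T w)={}&\frac{|J|}{n}\tau(\B w)\\
&+\frac pn\sum_{w=w_1\T w_2}\tau(\T w_1)\,\tau(\B w_2)+o_P(1).
\end{split}
\end{equation}
Lemma~\ref{lem:loop} also applies to a Gaussian sample without outliers. It shows that $\bS^\circ$ satisfies \eqref{eq:rec} with the same $\B$ and $|J|$.

Up to a cyclic shift, every word containing $\T$ has the form $\T w$, and each trace on the right of \eqref{eq:rec} contains fewer letters $\T$. By induction, all mixed moments of $(\B,\T)$ and $(\B,\bS^\circ)$ agree up to $o_P(1)$. Both pairs are bounded w.h.p. Polynomial approximation of $1/(1+x)$ and \eqref{eq:ZT} now give b). \hfill$\square$

\section{Optimal shrinkage under contamination}\label{sec:shrink}

We now estimate the shape matrix, normalized by $\tr(\Sig)=p$, under the loss $\|\hat\Sig-\Sig\|_2^2$. This loss is not affine invariant, and we make the usual assumption of the shrinkage literature.

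\begin{condition}\label{c:spec}
The eigenvalues of the shape matrix lie in $[1/\kappa,\kappa]$ for a known constant $\kappa$, and their empirical distribution converges.
\end{condition}

Since $\I-\M^{-1}$ is a contraction of rank $o(p)$, this normalization differs from that of Section~\ref{sec:main} by a factor $1+o(1)$.

Let $\S$ be the SCM of $m$ observations from $\CN(\bo0,\Sig)$, with $p/m\to\gamma\in(0,\infty)$. There is a compactly supported probability measure $\Omega_\gamma$ such that, for continuous $f$ and $g$,
\[
\tau\{f(\S)g(\Sig)\}\to\int f(s)g(t)\,d\Omega_\gamma(s,t)
\]
in probability \cite{LP}. The conditional mean $\delta(s)$ of $t$ given $s$ is the optimal nonlinear shrinkage function of \cite{LP,LW}. Its limiting loss is
\[
\mathcal R(\gamma)=\int\{\delta(s)-t\}^2\,d\Omega_\gamma(s,t).
\]
We need to know that no choice of eigenvalues does better, however irregular it is. The Appendix gives a proof that makes no assumption on the shape of the limiting spectrum.

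\begin{lemma}\label{lem:oracle}
Under Condition~\ref{c:spec}, $\min_f\|f(\S)-\Sig\|_2^2\to\mathcal R(\gamma)$ in probability. The minimum is over all real functions $f$, which may depend on $\S$ and $\Sig$.
\end{lemma}

\begin{theorem}\label{thm:minimax}
Assume Conditions~\ref{c:model}--\ref{c:spec}.
\begin{itemize}
\item[a)] There is a polynomial-time estimator $\hat\Sig$, depending only on $c$, $\eps$ and $\kappa$, such that
\[
\limsup_{n\to\infty}\ \sup\ \E\|\hat\Sig-\Sig\|_2^2\le\mathcal R\Big(\frac{c}{1-\eps}\Big).
\]
The supremum is over $Q$, the radial law and the eigenvectors of $\Sig$.
\item[b)] For every estimator, the lower limit of this supremum is at least $\mathcal R(c/(1-\eps))$. This remains true if the estimator is given $\cl$ and the eigenvalues of $\Sig$, and the clean observations are Gaussian.
\end{itemize}
\end{theorem}

\begin{proof}
b) Give the eigenvectors of $\Sig$ the Haar prior, and consider $m$ clean Gaussian observations. The posterior mean depends only on $\S$ and is unitarily equivariant. It therefore commutes with every unitary matrix that commutes with $\S$, and so has the form $f(\S)$. By Lemma~\ref{lem:oracle}, the Bayes risk is at least $\mathcal R(\gamma)-o(1)$. Continuous approximations of $\delta$ show that it converges to $\mathcal R(\gamma)$.

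The Bayes risk is nonincreasing in $m$, so $\mathcal R$ is nondecreasing. To finish, let $Q$ be a fixed point mass and note that $|\cl|\le\theta n+n^{2/3}$ w.h.p.

a) Apply Theorem~\ref{thm:main} with any $\beta<\min(1,\theta/c)$. Let $\mL$ be the orthogonal projection onto the matrices that are diagonal in an eigenbasis of $\S_J$. It has rank $p$. Estimate $\mL\Sig$ by Lemma~\ref{lem:low}, using $o(n)$ observations held back for this purpose and rescaled by a constant. Obtain $\hat\Sig$ by clipping the eigenvalues to $[1/\kappa,\kappa]$, which does not increase the loss. Since every $f(\S_J)$ lies in the range of $\mL$,
\[
\|\hat\Sig-\Sig\|_2\le\min_f\|f(\S_J)-\Sig\|_2+o_P(1).
\]

W.h.p.\ $\lambda_J$ is bounded below by \eqref{eq:lamlow}. It is bounded above by Corollary~\ref{cor:esd}, because $\|\S^\circ\|\le C$. Hence $\|\B\|\le1-1/C$. The identities $\Sig=\lambda\B(\I-\B)^{-1}$ and
\[
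\lambda(\S+\lambda\I)^{-1}=(\I-\B)^{1/2}\sum_{i\ge0}\Z(\B\Z)^i\,(\I-\B)^{1/2}
\]
express both matrices as uniform limits of polynomials in $\B$ and $\Z=\Z(\S)$. So Theorem~\ref{thm:main} gives
\[
\|f(\S_J)-\Sig\|_2^2=\|f(\S^\circ)-\Sig\|_2^2+o_P(1)
\]
for every $f$ continuous on $[0,\infty]$.

Fix $\eta>0$. For each $a\in[\theta,1]$ there is such an $f$ whose limiting loss is below $\mathcal R(c/a)+\eta$ when $\S^\circ$ is built from $\lfloor an\rfloor$ observations. By rank perturbation, the same $f$ has loss below $\mathcal R(c/a)+2\eta$ w.h.p.\ whenever $|J|/n$ lies in a neighborhood of $a$. Finitely many of these neighborhoods cover $[\theta,1]$, and $\mathcal R(c/a)\le\mathcal R(c/\theta)$. The loss of $\hat\Sig$ is thus at most $\mathcal R(c/\theta)+3\eta$ w.h.p. It is bounded, so a) follows.
\end{proof}

\section{Conclusions}

For i.i.d.\ contamination with $p$ proportional to $n$, and with either a clean majority or one trusted observation, the effect of outliers on the bulk of a regularized scatter estimate can be removed in polynomial time. No condition on the scatter matrix is needed, provided that the effective dimension $p\beta$ stays below the number of clean observations by a fixed factor. For well-conditioned shape matrices with a limiting spectrum, contamination raises the minimax Frobenius risk only through the smaller number of clean observations.

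The procedure establishes what is attainable and is not proposed for use at moderate $p$, since its constants grow very quickly with the required accuracy. The proof of Lemma~\ref{lem:mult} needs the outliers to be independent and identically distributed, so outliers chosen after inspection of the sample are not covered. Useful rates of convergence and an unknown location are left open.

\appendix

\section*{Proof of Lemma~\ref{lem:pilot}}

Almost surely, each clean observation among the first $k$ lies outside the span of the others. It therefore belongs to the chosen subset. W.h.p.\ there are $h\ge\theta k/2\ge4d$ of them, and then $\M$ exists.

Work in an eigenbasis of $\Sig$, with $t_1\ge\dots\ge t_p$, and partition vectors and matrices after the first $2d$ coordinates. Let $\Sig_2$ be the lower block of $\Sig$, and put $t=\tr(\N)$. By \eqref{eq:trace}, the diagonal entries of $\M^{-1}$ lie in $[0,1]$ and sum to $p-d$. Hence
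\[
t\ge\sum_{l>d}t_l\ge\max\{\tr(\Sig_2),\,d\|\Sig_2\|\}.
\]
Let $\G_1$ and $\G_2$ be the two row blocks of the matrix of the $h$ Gaussian vectors $\g_i$. By (G1), w.h.p.
\[
\|\G_1\|^2\le Ck,\qquad \|\Sig_2^{1/2}\G_2\|^2\le Ct .
\]
Since $\N\le2\,\mathrm{diag}(\N_{11},\N_{22})$ and $\N_{22}\le\Sig_2$, we get $\sum_i\g_i^\hop\N\g_i\le Ckt$. Let $\eta$ be given by (G3) for $\G_1$. All but $\eta h$ of the clean indices satisfy $\g_i^\hop\N\g_i\le Ct$; call this set $I$. Dropping the other terms of \eqref{eq:tyl} gives
\[
\N^{-1}\ge\Sig^{-1}+\frac1{Ct}\sum_{i\in I}\g_i\g_i^\hop .
\]

Suppose that $\vv^\hop\N^{-1}\vv\le1$. Then $|\Sig_2^{-1/2}\vv_2|\le1$, so $|\vv_2|^2\le t/d$ and $|\G_2^\hop\vv_2|^2\le Ct$. Also $\sum_{i\in I}|\g_i^\hop\vv|^2\le Ct$. The triangle inequality and (G3) then give $k|\vv_1|^2\le Ct$. Thus $|\vv|^2\le Ct/k$, which is the claim. \hfill$\square$

An exact solution of \eqref{eq:tyl} is not essential. For the $k'$ chosen observations, the proof only uses that $\M=\I+\sum_iw_i\z_i\z_i^\hop$ with every $w_i\z_i^\hop\M^{-1}\z_i$ in $[d/(2k'),d/k']$. To find such weights, start from $w_i=d/(k'|\z_i|^2)$ and repeatedly double one whose value is too small. This takes $O(k\ln(2\kappa_0))$ steps, where $\kappa_0$ is the condition number of the Gram matrix of the $\z_i/|\z_i|$.

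\section*{Proof of Lemma~\ref{lem:loop}}

Condition on $\cl$ and on the outliers. Let $\G$ be the matrix of the clean vectors $\g_j$, and let $\mathcal E$ be the event $\|\G\|\le C\sqrt n$, which holds w.h.p. On $\mathcal E$, setting all $s_j=1$ changes $\bS_I$, $\T$ and $\Z$ by $O(\eta_n)$ in operator norm, uniformly. So we may take $\bar\x_j=\B^{1/2}\g_j$ for clean $j$.

First fix $I$, $J$ and $\lambda$. For $j\in I$, Gaussian integration by parts in $\g_j$ gives
\begin{align*}
\E[\bar\x_j^\hop w\bar\x_j]=\E\Big[&\tr(\B w)+\frac1n\sum_{w=w_1\T w_2}\bar\x_j^\hop w_1\bar\x_j\,\tr(\B w_2)\\
&-\frac1n\sum_{w=w_1\Z w_2}\bar\x_j^\hop w_1\Z\bar\x_j\,\tr(\B\Z w_2)\Big].
\end{align*}
Summing over $I$ and dividing by $np$ shows that the identity of the lemma holds exactly in expectation.

On $\mathcal E$, the matrices $\bS_I$, $\T$ and $\Z$ are bounded, and they are $Cn^{-1/2}$-Lipschitz functions of $\G$ in Frobenius norm. For $\Z$ this follows from the resolvent identity, whatever the size of the outliers. Each normalized trace in the lemma is thus $C/n$-Lipschitz on $\mathcal E$. Extend its real and imaginary parts to Lipschitz functions of all $\G$ and apply (G2). The probability that $\mathcal E$ holds and the trace is further than $u$ from a deterministic center is at most $4e^{-u^2n^2/C}$.

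The traces are bounded by a fixed polynomial in $\|\G\|/\sqrt n$, so they also approach their centers in mean square. Hence the centers satisfy the identity up to $o(1)$, uniformly in $I$, $J$, $\lambda$ and the outliers.

There are at most $4^n$ pairs $(I,J)$, so it remains to discretize $\lambda$ for a fixed $J$. Put $\Z_0=\Z(\S_{J\setminus\cl})$, which does not depend on $\G$. We have
\[
\Z=\Z_0^{1/2}\big(\I+\Z_0^{1/2}\bS_{J\cap\cl}\Z_0^{1/2}\big)^{-1}\Z_0^{1/2},
\]
and $\min(\bS_{J\setminus\cl},K_1)$ is a continuous function of $\Z_0$. So on $\mathcal E$ all the traces are uniformly continuous functions of $(\B,\Z_0)$ in operator norm, with a modulus that does not depend on $p$.

In an eigenbasis of $\Sig$, the real or imaginary part of an entry of $\Z_0$ is $\{(t_i+\lambda)(t_l+\lambda)\}^{1/2}$ times a real rational function of $\lambda$ of degree at most $p$. Squaring shows that it is constant or takes each value $O(p)$ times. It is bounded by one, so its total variation is $O(p)$. The entries of $\B$ are monotone in $\lambda$.

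The curve $\lambda\mapsto(\B,\Z_0)$ therefore has length $O(p^3)$, and it has a $1/p$-net of $O(p^4)$ points that does not depend on $\G$. A union bound over the $O(4^np^4)$ triples $(I,J,\lambda)$ completes the proof. \hfill$\square$

\section*{Proof of Lemma~\ref{lem:oracle}}

The upper bound follows by approximating $\delta$ with continuous functions. Let $\mu$ be the $s$-marginal of $\Omega_\gamma$. It has mass $(1-1/\gamma)_+$ at zero and a density on $(0,\infty)$ \cite{SC}. Let $\Sig_\S$ be the orthogonal projection of $\Sig$ onto the functions of $\S$. For the lower bound we must show that
\begin{equation}\label{eq:goal}
\|\Sig_\S\|_2^2\le\int\delta^2d\mu+o_P(1).
\end{equation}

Let $\R=(\S-z\I)^{-1}$ and $\R'=(\S-z'\I)^{-1}$ with $z,z'<0$. Expand $\S$ as a sum over the observations, remove each one from the resolvents by the Sherman--Morrison formula, and use the concentration of Gaussian quadratic forms. With $e=\{1+\gamma\tau(\Sig\R)\}^{-1}$ and $e'$ defined likewise, this gives
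\begin{align*}
\gamma\,\tau(\S\R)&=1-e+o_P(1),\\
\tau(\Sig\R\S\R')&=ee'\,\tau(\Sig\R\Sig\R')+o_P(1).
\end{align*}

Let $(s_i,\uu_i)$ be the eigenpairs of $\S$. Let $\Theta_p$ put mass $|\uu_i^\hop\Sig\uu_l|^2/p$ at each point $(s_i,s_l)$. Pass to a subsequence along which the limits above, for rational $z,z'$, and the convergence to $\Omega_\gamma$ hold almost surely. Fix an outcome, and let $\Theta$ be any limit point of $\Theta_p$. Its marginals are at most $\kappa^2\mu$.

Write $G_h(z)=\int h(s)(s-z)^{-1}d\mu(s)$. By analytic continuation, for $z,z'\notin[0,\infty)$,
\[
\{1+\gamma G_\delta(z)\}\{1-\gamma G_s(z)\}=1
\]
and
\begin{multline*}
\int\frac{d\Theta(s,s')}{(s-z)(s'-z')}=\{1+\gamma G_\delta(z)\}\{1+\gamma G_\delta(z')\}\\
\times\int\frac{s\delta(s)\,d\mu(s)}{(s-z)(s-z')}.
\end{multline*}
Take $z=x+\mathrm iv$ with $v>0$, and $z'=\bar z$. The first equation gives $|1+\gamma G_\delta|^2=\mathrm{Im}\,G_\delta/\mathrm{Im}\,G_s$. The second becomes
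\[
\frac v\pi\int\frac{d\Theta(s,s')}{(s-z)(s'-\bar z)}=\frac{\mathrm{Im}\,G_\delta(z)}{\pi}\cdot\frac{\mathrm{Im}\,G_{s\delta}(z)}{\mathrm{Im}\,G_s(z)} .
\]

Integrate over $x\ge a>0$ and let $v\to0$. On the left, the integrated kernel has modulus at most one by the Cauchy--Schwarz inequality. It converges $\Theta$-almost everywhere to the indicator of $\{s=s'\ge a\}$. On the right, the first factor is a Poisson integral and converges in $L^1[a,\infty)$ to the density of $\delta\mu$. The second factor lies in $[0,\kappa]$ and converges to $\delta(x)$ for $\mu$-almost every $x>0$. Hence
\[
\Theta\{s=s'\ge a\}=\int_{s\ge a}\delta^2d\mu .
\]
This set is closed, so
\[
\limsup\frac1p\sum_{s_i\ge a}(\uu_i^\hop\Sig\uu_i)^2\le\int_{s\ge a}\delta^2d\mu .
\]

The nullity of $\S$ is $(p-m)_+$, so the fraction of eigenvalues in $(0,a)$ tends to $\mu((0,a))$. Their contribution to $\|\Sig_\S\|_2^2$ is at most $\kappa^2\mu((0,a))+o(1)$, which is small for small $a$.

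For the same reason, the projection $\P_0$ onto the null space of $\S$ satisfies $\tau(\Sig\P_0)\to\delta(0)\mu(\{0\})$. The null space contributes $\tau(\Sig\P_0)^2/\tau(\P_0)$, read as zero if $\P_0=\bo0$, and this tends to $\delta(0)^2\mu(\{0\})$. Adding the three contributions and letting $a\to0$ proves \eqref{eq:goal}. \hfill$\square$

\end{document}
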